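# Optimal Complexity of the Method of Shortest Residuals with Spacer Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of shortest residuals (SR) is a conjugate gradient method whose global convergence under inexact line searches was proved by Dai and Yuan. We add one safeguard: if the SR step gains less than a steepest descent step, the search along the SR direction is repeated from the steepest descent point. An iteration needs at most three line searches and a fixed number of vectors. We assume that the subgradients are Hölder continuous with exponent $\nu\in[0,1]$, where $\nu=0$ covers nonsmooth Lipschitz functions.

Without restarts, and with searches that do not overshoot, the method has the optimal error $O(k^{-(1+3\nu)/2})$ on convex functions with bounded level sets. It is the linear conjugate gradient method on strictly convex quadratics if the SR searches are exact. With a restart rule that uses no problem constant and no target accuracy, arbitrary steps of Wolfe type are allowed. The method then attains the Nemirovski–Nesterov bounds for convex functions with Hölderian growth. For nonconvex functions that are bounded below, it finds a $(\rho,\epsilon)$-Goldstein stationary point in $O\big((1+1/(\rho\epsilon))(1+(\rho^\nu/\epsilon)^{2/(1+3\nu)})\big)$ iterations, for all $\rho$ and $\epsilon$ at once. An example shows that, in high dimension and for small $\rho$ and $\epsilon/\rho$, no method whose steps lie in the span of the previous gradients improves this order. The bounds count iterations rather than function evaluations.

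Mathematics Subject Classification: 65K05, 90C30, 90C60.

## 1. Introduction

Conjugate gradient methods solve the problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

by line searches, keeping only a few vectors. On a convex quadratic they are optimal among gradient methods, although they are told nothing about the function. This paper shows that one of them, with a simple safeguard, has a similar property on much larger classes.

Let $Nr\{a,b\}$ be the point of least Euclidean norm in the segment joining $a$ and $b$, and let $g_k$ be a gradient or subgradient at $x_k$. The method of shortest residuals (SR) is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-Nr\{g_{k+1},-d_k\}. \tag{1.2}$$

It is due to Hestenes [12], and it is the simplest form of the conjugate subgradient method of Wolfe [29] and Lemaréchal [19]. With exact line searches it gives the Fletcher-Reeves iterates. Pytlak [26] proposed conditions of Wolfe type for it. For a search from $z$ along $u$, which returns $z^+=z+\alpha u$ and a subgradient $g^+$ at $z^+$, they are

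$$f(z)-f(z^+)\ge\delta\alpha\|u\|^2, \tag{1.3}$$

$$u^Tg^+\ge-\sigma\|u\|^2, \tag{1.4}$$

where $0<\delta<\sigma<1$.

Dai and Yuan [6], who take the shortest vector on the whole line rather than the segment, proved that $\liminf\|g_k\|=0$ under the strong Wolfe conditions. They showed that the weak Wolfe conditions do not suffice, and that (1.3)-(1.4) may have no positive solution. They also explained why the method can be slow: once $\|d_k\|\ll\|g_k\|$, a tiny step tends to be followed by many others.

Our starting point is that a short $d_k$ is useful, because it is a short convex combination of gradients. Instead of discarding it after a poor step, we take a steepest descent step, called a spacer step, and search along the same $d_k$ from the new point. The stepsize $\alpha=0$ is allowed. The spacer steps make the gradients small on average, and (1.2) gains a further factor $\sqrt N$ in $N$ iterations.

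Suppose that the subgradients are Hölder continuous with exponent $\nu\in[0,1]$ and constant $H$, and let $\Delta=f(x_1)-\inf f<\infty$. We prove the following results.

1. Let $f$ be convex, with an initial level set of diameter $R$. A version without restarts, whose searches do not overshoot, has the error $O(HR^{1+\nu}k^{-(1+3\nu)/2})$ (Theorem 3.4). It reduces to the linear conjugate gradient method in the quadratic case with exact searches.

2. A version with restarts accepts any steps satisfying (1.3)-(1.4). On convex functions it adapts to every Hölderian growth condition (Theorem 3.7). For example, it needs $O(\sqrt{H/\mu}\,\log(2\Delta/\epsilon))$ iterations if $\nu=1$ and $f$ is $\mu$-strongly convex.

3. Call $x$ $(\rho,\epsilon)$-stationary [10, 30] if some convex combination of subgradients at points within distance $\rho$ of $x$ has norm at most $\epsilon$. Without convexity, the same restarted algorithm finds such a point in
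$$O\left(\Big(1+\frac{\Delta}{\rho\epsilon}\Big)\Big(1+\Big(\frac{H\rho^\nu}{\epsilon}\Big)^{\frac{2}{1+3\nu}}\Big)\right) \tag{1.5}$$
iterations (Theorem 3.8). This gives a gradient of norm $\epsilon$ in $O(\epsilon^{-7/4})$ iterations if the gradient and the Hessian are Lipschitz continuous.

4. In high dimension and in the parameter range (4.1), the order (1.5) is optimal for every $\nu$ among methods whose steps lie in the span of the previous gradients (Theorem 4.1).

Neither algorithm is given a constant of the problem or a target accuracy. The restarted one is not told whether $f$ is smooth or convex.

The convex rates are the classical optimal ones [24, 23, 11], and standard conjugate gradient formulas do not guarantee them [24, 7]. The idea of combining the decrease of a gradient step with a short sum of nearly orthogonal gradients is Nemirovski's [22]. His method searches a subspace that also contains the displacement from the starting point. Related optimal methods with line or subspace searches are given in [9, 25]. In our analysis (1.3) takes the place of that displacement.

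Karimi and Vavasis [13] obtain optimal smooth convex rates by switching from conjugate gradient steps to accelerated gradient steps, using estimates of the problem constants. Kuruzov, Dorofeev and Gasnikov [17] avoid these constants by subspace searches, with a logarithmic number of vectors or with a prefactor polynomial in the condition number. Restart schemes for unknown growth are studied in [28, 27, 1]. They pay logarithmic factors for searching over the parameters, which can be avoided in the smooth strongly convex case [18].

For nonconvex functions, the update (1.2) is used in [30, 8, 2]. The order (1.5) is known for $\nu=0$ [30, 8] and for $\nu=1$ [5], by methods tuned to $\rho$ and $\epsilon$. Kornowski [15] proved the lower bound for $\nu=0$. The order $\epsilon^{-7/4}$ is obtained in [3] up to a logarithm, and in [20, 21] without it.

Thus several of the individual rates are known for other methods. To our knowledge, it is new that one conjugate gradient method attains all of them without tuning. The bound (1.5) for $0<\nu<1$ and the matching lower bound for $\nu>0$ also appear to be new.

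Section 2 states the algorithms, and Section 3 proves the upper bounds. Section 4 constructs the example for the lower bound. Section 5 discusses the cost of the searches and the limits of the results.

## 2. Algorithm

Throughout the paper $f$ is locally Lipschitz and bounded below, $\partial f$ is its Clarke subdifferential, and $f_k=f(x_k)$.

Conditions (1.3)-(1.4) always have a solution with $\alpha\ge0$ when $u\ne0$. Indeed, let $\alpha$ minimize $f(z+\alpha u)+\delta\alpha\|u\|^2$ over $\alpha\ge0$. Then (1.3) holds, and the Clarke derivative at $z^+$ in the direction $u$ is at least $-\delta\|u\|^2$. Hence some $g^+\in\partial f(z^+)$ satisfies (1.4). Unless stated otherwise, a *search* returns any solution with $\alpha\geq 0$.

**Algorithm 2.1** (one iteration) *Given $x_k$, $g_k\in\partial f(x_k)$ and $d_k\ne0$.*

Step 1. *Search from $x_k$ along $-g_k$, obtaining $y_k$.*

Step 2. *Search from $x_k$ along $d_k$. If the value found is at most $f(y_k)$, take the result as $x_{k+1},g_{k+1}$ and go to Step 4.*

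Step 3. *Search from $y_k$ along $d_k$, obtaining $x_{k+1},g_{k+1}$.*

Step 4. *Compute*

$$d_{k+1}=-Nr\{g_{k+1},-d_k\}=-(1-\lambda_{k+1})g_{k+1}+\lambda_{k+1}d_k,\qquad\lambda_{k+1}\in[0,1]. \tag{2.1}$$

Suppose that the iterations start, or restart, at the index $s$ with $d_s=-g_s$. Then $\|d_k\|\le\|g_k\|$ and $\|d_{k+1}\|\le\|d_k\|$. Therefore (1.3) and the triangle inequality give

$$f_k-f_{k+1}\ge\delta\|d_k\|\,\|x_{k+1}-x_k\|. \tag{2.2}$$

By (2.1), $-d_k=\sum_{j=s}^kw_{kj}g_j$ with nonnegative weights of sum one. As in Kiwiel's aggregation [14], we average the linearizations with the same weights:

$$l_k(z)=\sum_{j=s}^kw_{kj}\big[f_j+g_j^T(z-x_j)\big]=f_k-e_k-d_k^T(z-x_k). \tag{2.3}$$

The scalar $e_k$ defined by this relation satisfies $e_s=0$ and

$$e_{k+1}=\lambda_{k+1}\big[e_k+d_k^T(x_{k+1}-x_k)-(f_k-f_{k+1})\big]. \tag{2.4}$$

Our first algorithm is for convex functions with bounded level sets. Its searches along $d_k$ allow any real $\alpha$ such that

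$$f(z)-f(z^+)\ge\delta_k\max\{\alpha,0\}\|d_k\|^2,\qquad-\sigma\|d_k\|^2\le d_k^Tg^+\le0. \tag{2.5}$$

A minimizer of $f(z+\alpha d_k)+\delta_k\max\{\alpha,0\}\|d_k\|^2$ over the real line satisfies (2.5) with a suitable $g^+$.

**Algorithm 2.2** (no restarts) *Given $x_1$ and $g_1\in\partial f(x_1)$. Let $\sigma=3/4$, $d_1=-g_1$, $e_1=0$ and $k=1$.*

Step 1. *If $g_k=0$, stop.*

Step 2. *Let $\delta_k=1/2$ if $e_k\le\|d_k\|\|x_k-x_1\|$, and $\delta_k=2/3$ otherwise.*

Step 3. *Apply Algorithm 2.1 with $\delta=\delta_k$, using (2.5) for the searches along $d_k$.*

Step 4. *Compute $e_{k+1}$ by (2.4), increase $k$ by one, and go to Step 1.*

For this algorithm (2.2) is replaced by

$$f_k-f_{k+1}\ge\max\{0,\ \delta_kd_k^T(x_{k+1}-x_k)\}. \tag{2.6}$$

Since $d_k^Tg_{k+1}\le0$, we have $d_{k+1}=0$ only if $g_{k+1}=0$.

Our second algorithm uses (1.3)-(1.4) with any fixed $0<\delta<\sigma<1$. A *cycle of length $N$* sets $d_s=-g_s$ at the current point $x_s$ and applies Algorithm 2.1 $N$ times. If $g_s=0$, the whole calculation stops. After any iteration the cycle may be ended early if the new direction satisfies

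$$\|d_k\|\le\|g_s\|/N, \tag{2.7}$$

and it must be ended if $d_k=0$. Its length is still counted as $N$. The *gain* of a cycle is its total reduction of $f$.

**Algorithm 2.3** (restarts) *Given $x_1$ and $g_1\in\partial f(x_1)$. For $T=1,2,4,\ldots$, perform the following stage.*

Step 1. *Run a cycle of length $T$. Let $D_0$ be its gain, and let $E$ be the total reduction of $f$ since $x_1$.*

Step 2. *For $N=1,2,4,\ldots,T$, run cycles of length $N$ until one has gain at most $EN/T$. Leave this step as soon as the lengths of its cycles add up to at least $3T$.*

Step 3. *For $b=1,2,4,\ldots,T$, and within this loop for $N=1,2,4,\ldots,T/b$, run cycles of length $N$ until one has gain at most $\tau_b=(1-\delta/2)^bD_0$ or $b$ of them have been run. Leave this step as soon as the lengths of its cycles add up to at least $12T/\delta$.*

Step 2 serves the nonconvex bounds and Step 3 the convex ones. A stage has at most $18T/\delta$ iterations. Hence

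$$\text{stage }T\text{ ends within the first }36T/\delta\text{ iterations.} \tag{2.8}$$

The safeguard does not disturb the quadratic case.

**Proposition 2.4** *Let $f$ be a strictly convex quadratic, and let the search in Step 2 of Algorithm 2.1 be exact. Then Algorithm 2.2 is the linear conjugate gradient method. If $\delta\le1/2$, the same is true of each cycle of Algorithm 2.3. If in addition cycles are ended early only when $d_k=0$, Algorithm 2.3 terminates within $72n/\delta$ iterations.*

**Proof** With exact searches, (1.2) generates the linear conjugate gradient iterates [12]. Suppose that $x_1,\ldots,x_k$ are these iterates. Then $g_j^T(x_j-x_1)=0$ for $j\le k$, so (2.3) gives

$$e_k=\sum_jw_{kj}(f_k-f_j)+d_k^T(x_k-x_1)\le\|d_k\|\|x_k-x_1\|.$$

Thus $\delta_k=1/2$. The exact step has $d_k^Tg^+=0$ and reduces $f$ by $\alpha\|d_k\|^2/2$, so it is admissible. It minimizes $f$ over $x_1+\mathrm{span}\{g_1,\ldots,g_k\}$, which contains $y_k$, so it is accepted. The argument for a cycle is the same. The last statement follows from (2.8) with the first $T\ge n$. □

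## 3. Global Complexity

Let $\mathcal L=\{x:f(x)\le f_1\}$, $f^*=\inf f$ and $\Delta=f_1-f^*$. All the results of this section use the following assumption.

**Assumption 3.1** *There are $\nu\in[0,1]$ and $H>0$ such that*

$$\|g-g'\|\le H\|x-x'\|^\nu\qquad\text{for all }x,x'\in\mathcal L,\ g\in\partial f(x),\ g'\in\partial f(x'). \tag{3.1}$$

Here $0^0=1$. A function with Lipschitz constant $G$ satisfies (3.1) with $\nu=0$ and $H=2G$. We write

$$r=\frac{1+3\nu}{2},\qquad K=\frac{H}{\delta(1-\sigma)^3},$$

taking $\delta=1/2$ for Algorithm 2.2. In this section $C$ denotes constants that depend only on $\delta$ and $\sigma$.

**Lemma 3.2** *Every iteration satisfies*

$$\|g_k\|^{1+\nu}\le\frac{H}{\delta(1-\sigma)}(f_k-f_{k+1})^\nu \tag{3.2}$$

*and, if $d_{k+1}\neq0$,*

$$\frac1{\|d_{k+1}\|^2}\ge\frac1{\|d_k\|^2}+\frac{(1-\sigma)^2}{\|g_{k+1}\|^2}. \tag{3.3}$$

**Proof** For the search along $-g_k$, (1.4) and (3.1) give $(1-\sigma)\|g_k\|\le H\|y_k-x_k\|^\nu$. Condition (1.3) and $f_{k+1}\le f(y_k)$ give $\delta\|g_k\|\|y_k-x_k\|\le f_k-f_{k+1}$. These two relations imply (3.2).

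Put $q_k=-d_k/\|d_k\|^2$. Since $-d_{k+1}$ is the projection of the origin on the segment joining $g_{k+1}$ and $-d_k$, we have

$$q_{k+1}^Tg_{k+1}\ge1,\qquad q_{k+1}^Tq_k\ge\|q_k\|^2.$$

The second inequality gives $\|q_{k+1}\|^2\ge\|q_k\|^2+\|q_{k+1}-q_k\|^2$. The first and (1.4) give $(q_{k+1}-q_k)^Tg_{k+1}\ge1-\sigma$. Hence (3.3) holds. □

The next estimate is the source of all our upper bounds. It does not need convexity.

**Lemma 3.3** *Suppose that $N$ consecutive iterations without a restart reduce $f$ by $D$, and let $d$ be the last direction that they produce. Then*

$$\|d\|^{1+\nu}\le KD^\nu N^{-r}. \tag{3.4}$$

*The same inequality holds for every cycle of length $N$ and gain $D$, even if it is ended early.*

**Proof** We may assume that $d\neq0$. By (3.3) and $\|d_k\|\le\|g_k\|$,

$$\|d\|^{-2}\ge(1-\sigma)^2\sum\|g_k\|^{-2},$$

where the sum is over the starting points of the $N$ iterations. Relation (3.2) and the convexity of $t\mapsto t^{-2\nu/(1+\nu)}$ give

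$$\sum\|g_k\|^{-2}\ge N\left(\frac{H(D/N)^\nu}{\delta(1-\sigma)}\right)^{-2/(1+\nu)}.$$

This proves (3.4). If a cycle is ended by (2.7), then (3.2) for $k=s$ gives $\|d\|^{1+\nu}\le KD^\nu N^{-(1+\nu)}$. This suffices, because $1+\nu\ge r$. □

We first consider the method without restarts.

**Theorem 3.4** *Let $f$ be convex, let Assumption 3.1 hold, and let $\mathcal L$ have diameter at most $R$. Then the iterates of Algorithm 2.2 satisfy*

$$f_k-f^*\le8R\|d_k\| \tag{3.5}$$

*and, with an absolute constant $C$,*

$$f_k-f^*\le CHR^{1+\nu}k^{-(1+3\nu)/2}. \tag{3.6}$$

**Proof** Write $\Delta_k=f_k-f^*$. Only indices with $\Delta_k>0$ need be considered, and for these $d_k\ne0$. By convexity $l_k\le f$. Evaluating (2.3) at a minimizer, we get

$$\Delta_k\le e_k+R\|d_k\|. \tag{3.7}$$

We have $\lambda_{j+1}<1$ because $\sigma<1$. If $\lambda_{j+1}>0$, then (2.1) and (2.5) give

$$\|d_{j+1}\|^2=d_{j+1}^Td_j\ge\lambda_{j+1}\|d_j\|^2.$$

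Thus $\lambda_{j+1}\le\|d_{j+1}\|^2/\|d_j\|^2$ in all cases. The bracket in (2.4) equals $f_{j+1}-l_j(x_{j+1})\ge0$. Hence, by (2.6),

$$\frac{e_{j+1}}{\|d_{j+1}\|^2}\le\frac{e_j+(\delta_j^{-1}-1)(\Delta_j-\Delta_{j+1})}{\|d_j\|^2}. \tag{3.8}$$

It suffices to prove (3.5) when $U=\Delta_k/\|d_k\|$ is the largest of the ratios $\Delta_j/\|d_j\|$, $j\le k$. Let $m\le k$ be the last index with $\delta_m=1/2$. It exists because $\delta_1=1/2$. Then $e_m\le R\|d_m\|$, and $\Delta_m\le2R\|d_m\|$ by (3.7). If $m=k$, we are done. Otherwise (3.8) for $j=m,\ldots,k-1$ gives

$$\frac{e_k}{\|d_k\|^2}\le\frac{3R}{\|d_m\|}+\frac{U^2}2\sum_{j=m+1}^{k-1}\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\le\frac{3R}{\|d_k\|}+\frac{U^2}{2\Delta_k}.$$

Multiplying (3.7) by $\Delta_k/\|d_k\|^2$, we obtain $U^2\le4RU+U^2/2$. This is (3.5).

Let $Q=K(8R)^{1+\nu}$. Lemma 3.3 for the iterations $k,\ldots,2k-1$ and (3.5) show that

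$$\Delta_{2k}^{1+\nu}\le Q\Delta_k^\nu k^{-r}.$$

Zero is a subgradient at a minimizer, so $\Delta_1\le R\|g_1\|\le HR^{1+\nu}\le Q$. Since $2^{r(1+\nu)}\le16$, induction gives $\Delta_k\le16Qk^{-r}$ when $k$ is a power of two. The monotonicity of $\Delta_k$ then gives (3.6) for all $k$. □

From now on we consider Algorithm 2.3. Within a cycle that starts at $x_s$, (2.2) and (2.4) imply $e_k\le(\delta^{-1}-1)(f_s-f_k)$. Therefore, whether or not $f$ is convex,

$$f_s-l_k(z)\le\frac{f_s-f_k}{\delta}+\|d_k\|\|z-x_k\|\qquad\text{for all }z. \tag{3.9}$$

**Assumption 3.5** *The function $f$ is convex, its set $X^*$ of minimizers is not empty, and there are $R>0$ and $\theta\in[0,1/(1+\nu)]$ such that*

$$\mathrm{dist}(x,X^*)\le R\,(f(x)-f^*)^\theta\qquad\text{for all }x\in\mathcal L. \tag{3.10}$$

The case $\theta=0$ holds whenever $\mathcal L$ is bounded. Quadratic growth is the case $\theta=1/2$, and a sharp minimum is the case $\theta=1$. We call $f(x)-f^*$ the gap at $x$, and we define

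$$N_*(t)=\Big(K(2R)^{1+\nu}t^{\theta(1+\nu)-1}\Big)^{1/r},\qquad a=\frac{1-\theta(1+\nu)}r. \tag{3.11}$$

Thus $N_*(t)$ is proportional to $t^{-a}$, with $a\ge0$. Convexity and (3.1) give $\Delta\le H\,\mathrm{dist}(x_1,X^*)^{1+\nu}$. With (3.10), this shows that $N_*(t)\ge1$ for $0<t\le\Delta$.

**Lemma 3.6** *Let Assumptions 3.1 and 3.5 hold, and put $\eta=\delta/2$. Suppose that stage $T$ reduces the gap from $t_0$ to $t_1>0$. If $B\le T$ is a power of two and $N_*(t_1)\le T/B$, then*

$$t_1\le(1-\eta)^Bt_0/\eta. \tag{3.12}$$

**Proof** Let $N_0=T/B$. Consider a cycle of this stage that has length at least $N_0$, initial gap $t$ and gain $D$. We have $D\le t$ and $N_0\ge N_*(t)$. By (3.4), its last direction satisfies $\|d\|\le t^{1-\theta}/(2R)$. Take for $z$ in (3.9) the minimizer nearest to the last point of the cycle. Then $t\le D/\delta+t/2$, that is,

$$D\ge\eta t. \tag{3.13}$$

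In particular, $\eta t_0\le D_0\le t_0$.

Fix $b\le B$ in Step 3. The cycles with $N\le N_0$ have total length less than $2N_0b$. After those with $N=N_0$, the gap is at most $\tau_b/\eta$. Indeed, if one of them has gain at most $\tau_b$, this follows from (3.13). If not, $b$ of them have been run, and the gap is at most $(1-\eta)^bt_0\le\tau_b/\eta$.

It follows that at most $1/\eta$ of the remaining cycles for this $b$ have gain greater than $\tau_b$. The others have distinct lengths. So the remaining cycles have total length at most $(2+1/\eta)T/b$. Summing over $b=1,2,4,\ldots,B$, we get a total of at most

$$4N_0B+(4+2/\eta)T=(8+4/\delta)T<12T/\delta.$$

Hence Step 3 is not left before the loop with $b=B$ is complete. Therefore $t_1\le\tau_B/\eta$, which implies (3.12). □

**Theorem 3.7** *Let Assumptions 3.1 and 3.5 hold. For every $\epsilon\in(0,\Delta)$, Algorithm 2.3 reaches a gap of at most $\epsilon$ within*

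$$C\Big(1+\min\Big\{\frac1a,\ \log_2\frac\Delta\epsilon\Big\}\Big)\left(\frac{HR^{1+\nu}}{\epsilon^{1-\theta(1+\nu)}}\right)^{\frac2{1+3\nu}} \tag{3.14}$$

*iterations, where $1/a=\infty$ if $a=0$.*

**Proof** Let $\Lambda$ be the minimum in (3.14). Let $B$ be the least power of two with $(1-\eta)^B/\eta\le2^{-\Lambda}$, so that $B\le C(1+\Lambda)$. Denote the gap after stage $T$ by $t(T)$. Let $\bar T$ be the least power of two greater than $BN_*(\epsilon)$. By (2.8), it suffices to show that $t(\bar T)\le\epsilon$. Assume the contrary. Then

$$N_*(t(\bar T))<\bar T/B. \tag{3.15}$$

If $\Lambda=\log_2(\Delta/\epsilon)$, Lemma 3.6 gives $t(\bar T)\le\epsilon$, a contradiction.

If $\Lambda=1/a$, we show by induction that $N_*(t(T))\ge T/B$ for all $T\le\bar T$. This is true for $T\le B$ because $N_*\ge1$. If it first failed at some $T>B$, Lemma 3.6 would give $t(T)\le2^{-1/a}t(T/2)$. Then $N_*(t(T))\ge2N_*(t(T/2))\ge T/B$, so it would not fail. The case $T=\bar T$ contradicts (3.15). □

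For $\mu$-strongly convex functions, (3.14) is $O(\sqrt{H/\mu}\,\log(2\Delta/\epsilon))$ if $\nu=1$, and $O(H^2/(\mu\epsilon))$ if $\nu=0$. For a sharp minimum it is $O(H^2R^2\log(2\Delta/\epsilon))$.

We now drop convexity.

**Theorem 3.8** *Let Assumption 3.1 hold. For all $\rho>0$ and $\epsilon>0$, within*

$$C\Big(1+\frac\Delta{\rho\epsilon}\Big)\Big(1+\Big(\frac{H\rho^\nu}\epsilon\Big)^{\frac2{1+3\nu}}\Big) \tag{3.16}$$

*iterations Algorithm 2.3 produces a cycle, starting at some $x_s$, and a direction $d_m$ of this cycle such that*

$$\|d_m\|\le\epsilon,\qquad f_s-f_m\le\delta\rho\epsilon,\qquad\|x_j-x_s\|\le\rho\quad(s\le j\le m). \tag{3.17}$$

*In particular, $x_s$ is $(\rho,\epsilon)$-stationary.*

**Proof** If the algorithm stops with $g_s=0$, then (3.17) holds with $m=s$. So we assume that it does not stop during the stages considered below.

Put $h=\delta\rho\epsilon$, and let $N_0\ge1$ be the least power of two with $N_0^r\ge K\rho^\nu/\epsilon$. Call a cycle good if its length is at least $N_0$ and its gain is at most $h$. By (3.4), the last direction of a good cycle has norm at most $\epsilon$. Let $d_m$ be its first direction with this property. Then (2.2) gives

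$$\sum_{j=s}^{m-1}\|x_{j+1}-x_j\|\le\frac h{\delta\epsilon}=\rho,$$

so (3.17) holds.

Let $E_T$ be the total reduction of $f$ at the end of stage $T$. We claim that, if $T\ge N_0$ and there is no good cycle up to the end of this stage, then

$$E_T>hT/N_0. \tag{3.18}$$

For $T=N_0$ this follows from Step 1. Let $T>N_0$, and assume (3.18) for $T/2$. If a cycle of length $N_0$ passes the test in Step 2, then $h<EN_0/T$, which gives (3.18). Otherwise Step 2 is left after cycles of total length at least $3T$. Those that pass the test have distinct lengths, whose sum is less than $2T$. The others therefore have total length greater than $T$, and total gain at least $E$. Hence $E_T\ge2E\ge2E_{T/2}$, and (3.18) holds again.

Since $E_T\le\Delta$, a good cycle occurs no later than the first stage with $T\ge N_0\max\{1,\Delta/h\}$. The theorem follows from (2.8). □

The algorithm does not know $\rho$, so we may choose it afterwards to suit the function.

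**Corollary 3.9** *Let Assumption 3.1 hold, let $\epsilon>0$, and consider Algorithm 2.3.*

(i) *If $\nu>0$, an iterate with $\|g_s\|\le2\epsilon$ is found within $C(1+\Delta H^{1/\nu}\epsilon^{-1-1/\nu})$ iterations.*

(ii) *Let $\nu=1$, and let the Hessian have Lipschitz constant $M>0$ on $\Re^n$. Then one of the averages $\bar x_m=\sum_jw_{mj}x_j$ satisfies $\|\nabla f(\bar x_m)\|\le3\epsilon/2$ within*

$$C\big(1+\Delta M^{1/2}\epsilon^{-3/2}\big)\big(1+H^{1/2}(M\epsilon)^{-1/4}\big)$$

*iterations. This is $O(\Delta H^{1/2}M^{1/4}\epsilon^{-7/4})$ as $\epsilon\to0$.*

(iii) *Let $f+\frac\ell2\|\cdot\|^2$ be convex, where $\ell>0$. Within the number (3.16) of iterations with $\rho=\epsilon/\ell$, an iterate is found that lies within $5\epsilon/\ell$ of a point having a subgradient of norm at most $10\epsilon$.*

**Proof** For (i), take $\rho=(\epsilon/H)^{1/\nu}$. Then (3.1) and (3.17) give $\|g_s+d_m\|\le\epsilon$.

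For (ii), take $\rho=(\epsilon/M)^{1/2}$ and expand each $g_j$ about $\bar x_m$, in the manner of [20, 21]. The linear terms cancel in the average, so

$$\|\nabla f(\bar x_m)+d_m\|\le\frac M2\sum_jw_{mj}\|x_j-\bar x_m\|^2\le\frac{M\rho^2}2=\frac\epsilon2.$$

For (iii), let $z$ minimize $f(z)+\ell\|z-x_s\|^2$, and put $t=\|z-x_s\|$. Weak convexity gives $f(z)\ge l_m(z)-\ell(t+\rho)^2/2$. By (3.9) and (3.17),

$$\ell t^2\le f_s-f(z)\le\rho\epsilon+\epsilon(t+\rho)+\ell(t+\rho)^2/2.$$

Since $\epsilon=\ell\rho$, this implies $t\le5\rho$. Finally, $2\ell(x_s-z)\in\partial f(z)$. □

The averages in (ii) need one more vector, because $\bar x_{k+1}=(1-\lambda_{k+1})x_{k+1}+\lambda_{k+1}\bar x_k$.

## 4. A worst-case example

For a differentiable function, the iterates of Algorithm 2.3 satisfy $x_{k+1}\in x_1+\mathrm{span}\{g_1,\ldots,g_k\}$. We show that (3.16) cannot be improved by any method with this property, whatever line or subspace searches it uses. As in [24, 4], the gradients of the example reveal its coordinates slowly.

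**Theorem 4.1** *There are absolute constants $c_0,c>0$ with the following property. Let $\nu\in[0,1]$, and let the positive numbers $H,\Delta,\rho,\epsilon$ satisfy*

$$\frac\Delta{\rho\epsilon}\ge c_0,\qquad\frac{H\rho^\nu}\epsilon\ge c_0\Big(\frac\Delta{\rho\epsilon}\Big)^{(1-\nu)/2}. \tag{4.1}$$

*Then there are a dimension $n$ and a continuously differentiable $f$, satisfying (3.1) on $\Re^n$ and $f(0)-\inf f\le\Delta$, for which the following holds. If $x_1=0$ and $x_{k+1}\in\mathrm{span}\{\nabla f(x_1),\ldots,\nabla f(x_k)\}$ for all $k$, then $x_k$ is not $(\rho,\epsilon)$-stationary for any*

$$k\le c\,\frac\Delta{\rho\epsilon}\Big(\frac{H\rho^\nu}\epsilon\Big)^{\frac2{1+3\nu}}. \tag{4.2}$$

For fixed $H$ and $\Delta$, (4.1) says only that $\rho\epsilon$ and $\epsilon/\rho$ are small enough.

**Proof** The variable consists of $J$ blocks $x^1,\ldots,x^J\in\Re^N$, where $N$ is even. In this proof $C$ denotes absolute constants.

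*A smooth median.* For $z\in\Re^N$ and an integer $1\le l\le N$, let

$$S_l(z)=\max\Big\{y^Tz-\frac{\|y\|^2}{2N}:\ y\in[0,1]^N,\ \sum_iy_i=l\Big\}.$$

The sum of the $l$ largest components of $z$ exceeds $S_l(z)$ by a number in $[0,1/2]$. The gradient $y^l$ of $S_l$ is the projection of $Nz$ on the feasible set. So it has Lipschitz constant $N$, and

$$y_i^l=\min\{1,\max\{0,N(z_i-t_l)\}\}$$

for some threshold $t_l$, with $t_{l+1}<t_l$. Take $l=N/2$ and define

$$m(v)=S_{l+1}(z)-S_l(z),\qquad z_i=v_i+i/N.$$

This function has three properties.

(a) The vector $\nabla m$ is nonnegative, its components have sum one, and it has Lipschitz constant $2N$.

(b) If fewer than half of the $v_i$ are at least $1$, and fewer than half are at most $-1$, then $|m(v)|\le3$.

(c) At most two indices $i$ have $v_i=0$ and $\partial m/\partial v_i\ne0$.

Property (a) follows from $y^{l+1}\ge y^l$. Property (b) holds because $m(v)$ is within $1/2$ of the $(l+1)$-th largest $z_i$. For (c), suppose that $i<i'<i''$ are three such indices. Then $y_i^{l+1}>0$ implies $y_{i'}^{l+1}=1$, and $y_{i''}^l<1$ implies $y_{i'}^l=0$. Thus $\partial m/\partial v_{i'}=1$, and by (a) the other derivatives vanish, a contradiction.

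*Selection of a block.* For $\phi\in[0,\pi/2]^J$ and $\xi\in[0,1]^J$, put

$$P_j=\prod_{i<j}\sin\phi_i,\qquad\omega_j=P_j\cos\phi_j,\qquad\Phi(\phi,\xi)=\sum_j\omega_j^2\xi_j.$$

Since $\omega_j^2=P_j^2-P_{j+1}^2$, we have $\sum_j\omega_j^2\le1$ and $0\le\Phi\le1$. Direct calculation gives

$$\frac{\partial\Phi}{\partial\xi_j}=P_j^2\cos^2\phi_j,\qquad\frac{\partial\Phi}{\partial\phi_j}=2P_j^2\sin\phi_j\cos\phi_j\,(\Phi_{j+1}-\xi_j),$$

where $\Phi_{j+1}\in[0,1]$ depends only on the variables with index greater than $j$. Both derivatives have modulus at most $2\omega_j$. For $i<j$ we have $|\partial P_j^2/\partial\phi_i|\le2P_j\omega_i$. Hence second derivatives with indices $i\ne j$ have modulus at most $4\omega_i\omega_j$. Those with equal indices have modulus at most $2$. So the norms of the gradient and the Hessian of $\Phi$ are bounded independently of $J$.

*The function.* Let $\chi(t)=1/(1+e^{3-6t})$. Then $\chi(0)<0.05$, $\chi(1)>0.95$ and $0<\chi'\le3/2$. Fix smooth nondecreasing functions $\varphi,\psi,p$, with bounded first and second derivatives, such that

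- $\varphi(t)=0$ for $t\le0.2$, and $\varphi(t)=\pi/2$ for $t\ge0.3$;
- $\psi(t)=0$ for $t\le0.1$, and $\psi'\ge1+2\max\varphi'$ on $[0.15,1]$;
- $p(t)=0$ for $t\ge0$, and $p'(t)=1$ for $t\le-1$.

With $a_j=\frac1N\sum_i\chi(x_i^j)$, $\phi_j=\varphi(a_j)$ and $\xi_j=\chi(m(x^j))$, define

$$F(x)=-\Phi(\phi,\xi)-\sum_j\psi(a_j)-\frac1N\sum_{i,j}p(x_i^j). \tag{4.3}$$

Then $F(0)-\inf F\le CJ$. The pair $(\phi_j,\xi_j)$ depends only on $x^j$. So, by (a) and the bounds on $\Phi$, the gradient of the first term has norm at most $C$ and Lipschitz constant $CN$. The gradient of the other terms has norm at most $C\sqrt{J/N}$ and Lipschitz constant $C/N$. Using $\min\{u,v\}\le u^{1-\nu}v^\nu$, we see that $\nabla F$ has Hölder constant at most

$$CN^{-(1+\nu)/2}\big(N^r+J^{(1-\nu)/2}\big). \tag{4.4}$$

*Points that are not stationary.* Let $x$ have $a_j\le0.35$ for some $j$, and take the first such $j$. Let $\|y-x\|\le\sqrt N/30$. Each $a_i$ changes by at most $0.05$ between $x$ and $y$. Hence at $y$ we have $P_j=1$ and $a_j\le0.4$. Let $u$ be the vector with ones in block $j$ and zeros elsewhere. By (a), with all quantities evaluated at $y$,

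$$-u^T\nabla F(y)=\chi'(m(y^j))\cos^2\phi_j+\Big[\psi'(a_j)+\varphi'(a_j)\frac{\partial\Phi}{\partial\phi_j}\Big]\frac1N\sum_i\chi'(y_i^j)+\frac1N\sum_ip'(y_i^j). \tag{4.5}$$

The bracket is nonnegative, and it is at least one if $a_j\ge0.15$. So all three terms are nonnegative.

Put $c_1=0.17\min_{[-3,3]}\chi'$. If at least $0.4N$ components of $y^j$ are at most $-1$, the third term is at least $0.4\geq c_1$. Suppose that this is not so. Since $a_j\le0.4$, fewer than $0.43N$ components are at least $1$. Thus at least $0.17N$ components lie in $(-1,1)$, and $|m(y^j)|\le3$ by (b). If $a_j\ge0.15$, the second term is at least $c_1$. If $a_j<0.15$, then $\phi_j=0$ and the first term is at least $c_1$.

Therefore every convex combination of gradients at points within $\sqrt N/30$ of $x$ has norm at least $c_1/\sqrt N$.

*The number of gradients.* Call a coordinate known if it has been nonzero in an earlier gradient. Each iterate vanishes outside the known coordinates. Let $j$ be the first block with at most $N/20$ known coordinates, and suppose that no coordinate of a later block is known. This is true initially.

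At the next iterate $a_i\le0.1$ for all $i\ge j$. Hence $\phi_i=\varphi'(a_i)=\psi'(a_i)=0$ for $i\ge j$, and $\omega_i=0$ for $i>j$. Also $p'(0)=0$. So the new gradient vanishes in the later blocks, and by (c) it adds at most two known coordinates to block $j$.

By induction, each block in turn needs more than $N/40$ gradients before more than $N/20$ of its coordinates are known. Thus every iterate with $k\le JN/40$ has $a_j\le0.1$ for some $j$, and the preceding part of the proof applies to it.

*Scaling.* Let

$$f(x)=\frac{60\rho\epsilon}{c_1}\,F\Big(\frac{\sqrt N}{30\rho}\,x\Big).$$

For $k\le JN/40$, every convex combination of gradients of $f$ at points within $\rho$ of $x_k$ has norm at least $2\epsilon$. By (4.4), there is an absolute constant $c_2\ge1$ such that $f(0)-\inf f\le c_2J\rho\epsilon$ and $\nabla f$ has Hölder constant at most

$$c_2\,\epsilon\rho^{-\nu}\big(N^r+J^{(1-\nu)/2}\big).$$

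Take $c_0=8c_2$ and $J=\lfloor\Delta/(c_2\rho\epsilon)\rfloor$. Let $N$ be the largest even integer with $2c_2N^r\le H\rho^\nu/\epsilon$. By (4.1), $J\ge1$, $N\ge2$, and the Hölder constant is at most $H$. Finally, $JN/40$ is at least the right side of (4.2) for an absolute constant $c>0$. □

## 5. Discussion

Our bounds count iterations. For Algorithm 2.3 they can be turned into bounds on evaluations if $\nu>0$ and (3.1) holds on all of $\Re^n$. In a search along $u$, first try $\alpha=0$. Then try the step lengths $\alpha\|u\|=1,2,4,\ldots$ until one is accepted or (1.3) fails. Failure must occur once the length exceeds $\Delta/(\delta\|u\|)$. Then bisect, keeping a left end at which only (1.4) fails and a right end at which (1.3) fails. By the mean value theorem, the length $t$ of such a bracket satisfies $Ht^\nu>(\sigma-\delta)\|u\|$. So a search needs

$$O\Big(1+\log^+\frac\Delta{\delta\|u\|}+\frac1\nu\log^+\frac H{(\sigma-\delta)\|u\|}\Big) \tag{5.1}$$

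evaluations. If cycles are ended as soon as (2.7) holds, then $\|u\|\ge\|g_s\|/N$. Until the goal is reached, $\|g_s\|>\epsilon$ in Theorem 3.8 and $\|g_s\|\ge\epsilon^{1-\theta}/R$ in Theorem 3.7. Thus the number of evaluations exceeds the iteration bounds by at most a logarithmic factor. For $\nu=0$ we treat the search as an oracle. In the nonconvex case some such convention is necessary, since no deterministic method has a dimension-free bound on evaluations for all Lipschitz functions [16].

The spacer step enters the complexity proofs only through (3.2). When $\nu=0$, that inequality follows from the existence of $y_k$, whether or not it is computed. Therefore our bounds for $\nu=0$ also hold for the plain iteration (1.2), with the same search conditions and restart rule. For $\nu>0$ we make no claim about (1.2) without spacer steps, or about its Polak-Ribière-Polyak version. In the other direction, Step 2 of Algorithm 2.1 is needed only for Proposition 2.4. If it is omitted, the results of Section 3 hold with two searches per iteration.

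We have not optimized the constants, and we report no numerical tests. The sharpness of (3.16) outside the range (4.1), and for methods that leave the span of the gradients, is not treated here.
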